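# Discrete obstacle problems with cohesion: a short convergence proof for the primal-dual active set method with M-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hintermüller, Kovtunenko, and Kunisch proved that their primal-dual active set method for the discretized obstacle problem with cohesion converges monotonically in finitely many steps. The result requires an M-matrix as stiffness matrix, an order-preserving discretization of the cohesion force, and an initialization with cohesion active at every node. A shorter proof is given under these assumptions. Displacement and contact force are merged into one suitably scaled vector, and a single inequality shows that this vector increases. All monotonicity assertions are then read off from it. The argument also bounds the final iteration index by $2N+1$ for $N$ nodes and identifies the limit as the solution with least displacement.

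**Key words.** obstacle problem with cohesion, primal-dual active set algorithm, M-matrix, monotone convergence

**AMS subject classifications.** 49M29, 65K15, 90C33

## 1. Introduction.

The subject of this paper is the following discontinuous complementarity problem: Find $u,\lambda,p\in\mathbb R^N$ with

$$
\text{(P)}\qquad
\begin{gathered}
Lu-b+\pi(p)=\lambda,\qquad p=\frac{\gamma}{\delta}\mathcal H(\delta-u+\psi),\\
u\ge\psi,\qquad \lambda\ge0,\qquad \lambda^\top(u-\psi)=0 .
\end{gathered}
$$

It is a discrete model of a membrane with stiffness matrix $L$, load $b$, and displacement $u$ above an obstacle $\psi$. The obstacle exerts a contact force $\lambda$, and it attracts the membrane with a cohesion force $p$ wherever the gap is at most $\delta$. Here $\mathcal H$ is the Heaviside function with $\mathcal H(0)=1$, and $\pi$ converts nodal forces into loads.

Hintermüller, Kovtunenko, and Kunisch [8] introduced a *primal-dual active set* (PDAS) method for (P). Their global convergence theorem [8, Theorem 2] asserts that the iterates are monotone and reach a solution in finitely many steps, provided that $L$ is an M-matrix, $\pi$ preserves order, and cohesion is initially active everywhere. This is the theorem we reprove. The original proof extends the analysis of the cohesion-free case in [7]. It derives signs of the increments from a case distinction, transfers them by a block elimination, and then treats the contact and cohesion sets. We know of no other proof for the problem with cohesion.

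Without cohesion, several proofs are available. The method is then a form of policy iteration, analyzed in [2] and [11]. Closest to our approach is the work of Brugnano and Sestini [4], which builds on [3]. They encode gap and multiplier in the positive and negative parts of one vector, as in Robinson's normal map [12]. In both [4] and [11], one first shows that the displacement increases and then argues node by node that the contact set shrinks.

We take the change of variables from [4], [12] and add a scaling. If $\tau>0$ is so small that $Q:=E-\tau L$ is nonnegative, where $E$ is the identity matrix, then the *whole vector*

$$
y=u-\psi-\tau\lambda
$$

increases along the iteration. The contact set is $\{y<0\}$, so it shrinks automatically. Feasibility, the growth of $u$, and the shrinking of the cohesion set follow from one further line. The case distinction, the block elimination, and the separate argument for the contact set all disappear. The only matrix fact needed is a geometric series, which we prove. The parameter $\tau$ belongs to the analysis and does not alter the algorithm.

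The individual tools are classical. For the splitting of an M-matrix see [1, Chapter 6], for monotone Newton iterations see [9, section 13.3], and for least solutions of complementarity problems see [5]. Similar monotone iterations with a nonnegative matrix compute extremal clearing vectors in financial networks [6], also in the presence of discontinuous default costs [13]. Like [8, Theorem 2], our results are finite dimensional. The mesh dependence of PDAS methods and the obstructions in function space are studied in [10].

Section 2 fixes the assumptions. Section 3 contains the algorithm and the convergence proof, and section 4 gives a small example.

## 2. The discrete obstacle problem with cohesion.

Let $\mathcal N=\{1,\dots,N\}$ index the nodes. Let $L\in\mathbb R^{N\times N}$, $b,\psi\in\mathbb R^N$, and $\gamma,\delta>0$ be given, together with a map $\pi:\{0,\gamma/\delta\}^N\to\mathbb R^N$. Inequalities between vectors or matrices hold entrywise, and $y^+:=\max(0,y)$. We assume:

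- **(A1)** $L_{ij}\le0$ for $i\ne j$, and $L$ is invertible with $L^{-1}\ge0$.
- **(A2)** $p\le q$ implies $\pi(p)\le\pi(q)$.

Both follow from the hypotheses of [8, Theorem 2], where $b=\mathcal Mf$. Condition (43) of [8] requires $L_{II}^{-1}\ge0$ and $L_{IA}\le0$ for every partition $\mathcal N=A\cup I$. Taking for $I$ a single node and then all of $\mathcal N$ gives (A1). Assumption (A2) is the "if" part of condition (45) of [8]. The "proper discretization" of [8] means that the active sets are determined by nodal values, as they are below.

For a fixed $c>0$, associate with a pair $(u,\lambda)$ the sets

$$
A_c=\{i:\ \lambda_i-c(u_i-\psi_i)>0\},\qquad A_p=\{i:\ u_i\le\psi_i+\delta\}, \tag{1}
$$

and denote their complements in $\mathcal N$ by $I_c$ and $I_p$. Then (P) is equivalent to

$$
Lu-b+\pi(p)-\lambda=0, \tag{2a}
$$

$$
p=\gamma/\delta\ \text{ on }A_p,\qquad p=0\ \text{ on }I_p, \tag{2b}
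$$

$$
u=\psi\ \text{ on }A_c,\qquad \lambda=0\ \text{ on }I_c, \tag{2c}
$$

which is system (46) of [8].

Fix $\tau>0$ with $\tau L_{ii}\le1$ for all $i$. By (A1),

$$
Q:=E-\tau L\ge0 .
$$

**Lemma 1.** *Under* (A1)*, the matrix $E-QX$ has a nonnegative inverse whenever $0\le X\le E$.*

*Proof.* For every $m\ge1$,

$$
\sum_{k=0}^{m-1}(QX)^k\le\sum_{k=0}^{m-1}Q^k=(\tau L)^{-1}(E-Q^m)\le(\tau L)^{-1}.
$$

Hence the series $\sum_{k\ge0}(QX)^k$ of nonnegative matrices converges, and its sum is the inverse of $E-QX$. ∎

## 3. Primal-dual active set algorithm.

The method of [8] solves (2) with the sets frozen and then updates them.

**Algorithm 1.**

(0) Choose $A_c^{-1},A_p^{-1}\subseteq\mathcal N$, with complements $I_c^{-1},I_p^{-1}$, and set $n=0$.

(1) Compute $(u^n,\lambda^n,p^n)$ from (2), using the sets $A_c^{n-1},I_c^{n-1},A_p^{n-1},I_p^{n-1}$.

(2) Define $A_c^n,I_c^n,A_p^n,I_p^n$ by (1) at $(u^n,\lambda^n)$.

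(3) Stop if $A_c^n=A_c^{n-1}$ and $A_p^n=A_p^{n-1}$. Otherwise increase $n$ by one and return to step (1).

Let $X_n$ be the diagonal matrix with entries $1$ on $I_c^n$ and $0$ on $A_c^n$, and put

$$
y^n:=u^n-\psi-\tau\lambda^n,\qquad g^n:=\tau\bigl(b-L\psi-\pi(p^n)\bigr).
$$

**Lemma 2.** *Under* (A1)*, step* (1) *has a unique solution for every $n\ge0$, and*

$$
u^n-\psi=X_{n-1}y^n,\qquad (E-QX_{n-1})y^n=g^n,\qquad A_c^n=\{i:\ y_i^n<0\}. \tag{3}
$$

*Proof.* The vector $p^n$ is given by (2b). Condition (2c) is equivalent to

$$
u^n-\psi=X_{n-1}y^n,\qquad \tau\lambda^n=X_{n-1}y^n-y^n .
$$

Substitution turns (2a) into the second equation in (3), which is uniquely solvable by Lemma 1. Each number $\lambda_i^n-c(u_i^n-\psi_i)$ equals $-y_i^n/\tau$ or $-cy_i^n$, which gives the third relation. ∎

### 3.1. Convergence of the algorithm.

The next statement is [8, Theorem 2], supplemented by a bound on $n^\star$.

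**Theorem 1.** *Assume* (A1) *and* (A2)*. Let $I_p^{-1}=\emptyset$, and let $A_c^{-1}$ and $c>0$ be arbitrary. Then Algorithm* 1 *stops at an index $n^\star\le2N+1$. Its last iterate $(u^\star,\lambda^\star,p^\star)$ solves* (1)–(2) *with active sets $A_c^\star,A_p^\star$, and*

$$
\psi\le u^1\le\dots\le u^{n^\star}=u^\star, \tag{4a}
$$

$$
\mathcal N\supseteq A_c^0\supseteq\dots\supseteq A_c^{n^\star-1}=A_c^{n^\star}=A_c^\star, \tag{4b}
$$

$$
\gamma/\delta=p^0\ge p^1\ge\dots\ge p^{n^\star}=p^\star, \tag{4c}
$$

$$
\mathcal N=A_p^{-1}\supseteq A_p^0\supseteq\dots\supseteq A_p^{n^\star-1}=A_p^{n^\star}=A_p^\star. \tag{4d}
$$

*Proof.* Let the iteration run for all $n\ge0$; once the stopping rule is met, it is constant. By (3), $X_n$ selects the nonnegative entries of $y^n$, so

$$
X_ny^n=(y^n)^+\ge X_{n-1}y^n. \tag{5}
$$

Suppose that $p^{n+1}\le p^n$. This holds for $n=0$, since $p^0=\gamma/\delta$ at every node. Then $g^{n+1}\ge g^n$ by (A2), and (3) and (5) give

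$$
(E-QX_n)(y^{n+1}-y^n)=(g^{n+1}-g^n)+Q(X_n-X_{n-1})y^n\ge0. \tag{6}
$$

Thus $y^{n+1}\ge y^n$ by Lemma 1. Consequently $A_c^{n+1}\subseteq A_c^n$, and

$$
u^{n+1}-\psi=X_ny^{n+1}\ge X_ny^n=(y^n)^+\ge\max(0,\,u^n-\psi).
$$

In particular $A_p^{n+1}\subseteq A_p^n$, that is, $p^{n+2}\le p^{n+1}$. Induction yields all inequalities and inclusions in (4).

The integer $|A_c^n|+|A_p^n|$ is at most $2N$ for $n=0$, and it drops at each $n\ge1$ at which the stopping rule fails. Hence $n^\star\le2N+1$. At $n=n^\star$ the sets used in step (1) equal those computed in step (2), so the iterate satisfies (1)–(2). ∎

This completes the proof of the convergence theorem. Problem (P) may have several solutions, and the same computation tells us which one is found.

**Proposition 1.** *Under the assumptions of Theorem* 1*, every solution $(\bar u,\bar\lambda,\bar p)$ of* (P) *satisfies $u^\star\le\bar u$. In particular, the output of Algorithm* 1 *is independent of $A_c^{-1}$ and $c$.*

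*Proof.* Put $\bar y=\bar u-\psi-\tau\bar\lambda$ and $\bar g=\tau(b-L\psi-\pi(\bar p))$. By (P), we have $\bar u-\psi=\bar y^+$ and $\bar y-Q\bar y^+=\bar g$. Suppose that $\bar p\le p^n$, as is the case for $n=0$. Then

$$
(E-QX_{n-1})(\bar y-y^n)=(\bar g-g^n)+Q(\bar y^+-X_{n-1}\bar y)\ge0,
$$

so $\bar y\ge y^n$ by Lemma 1. Therefore $\bar u-\psi=\bar y^+\ge(y^n)^+\ge u^n-\psi$, which implies $\bar p\le p^{n+1}$. By induction, $u^n\le\bar u$ for all $n$. Thus $u^\star$ is the least displacement among all solutions, and it determines $p^\star$ and $\lambda^\star$ through (P). ∎

## 4. Numerical example.

The following example can be checked by hand and is not needed for the proofs. Take $N=2$ and

$$
L=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\quad b=\begin{pmatrix}42\\18\end{pmatrix},\quad \psi=0,\quad \gamma=36,\quad \delta=1,\quad \pi(p)=p .
$$

We start from $A_c^{-1}=\{1\}$ and $A_p^{-1}=\{1,2\}$.

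**Table 1.** *Iterates of Algorithm* 1*, with $y^n$ computed for $\tau=1/2$.*

| $n$ | $u^n$ | $\lambda^n$ | $y^n$ | $A_c^n$ | $A_p^n$ |
|---|---|---|---|---|---|
| 0 | $(0,-9)$ | $(3,0)$ | $(-3/2,-9)$ | $\{1,2\}$ | $\{1,2\}$ |
| 1 | $(0,0)$ | $(-6,18)$ | $(3,-9)$ | $\{2\}$ | $\{1,2\}$ |
| 2 | $(3,0)$ | $(0,15)$ | $(3,-15/2)$ | $\{2\}$ | $\{2\}$ |
| 3 | $(21,0)$ | $(0,-3)$ | $(21,3/2)$ | $\emptyset$ | $\{2\}$ |
| 4 | $(22,2)$ | $(0,0)$ | $(22,2)$ | $\emptyset$ | $\emptyset$ |
| 5 | $(34,26)$ | $(0,0)$ | $(34,26)$ | $\emptyset$ | $\emptyset$ |

The algorithm stops at $n^\star=5$, so the bound $2N+1$ is attained for $N=2$. The multipliers $\lambda^n$ are not monotone, whereas the vectors $y^n$ are. The scaling is essential for this: with $\tau=1$, the second entry of $y^n$ would fall from $-9$ to $-18$ in the first step.
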